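\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{fullpage}

\newcommand{\scF}{\mathcal{F}}
\newcommand{\scG}{\mathcal{G}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dhat}{\widehat{\deg}}
\newcommand{\cdf}[1]{\widehat{d_{\leq #1}}}
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}\medskip}

\title{Capture-recapture in traceroute sampling:\\
a correction to the Flaxman--Vera theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Flaxman and Vera proposed estimating the degree of a node from two
traceroute trees by capture-recapture.  They stated, with a proof
sketch, that in $G_{n,p}$ with $d=np\gg\log n$ this recovers the
fraction of nodes of degree at most $k$ to within $O(1/d)$, for any
$k$.  We show that this statement is false.  An elementary argument
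gives the limit of the estimator, uniformly in $k$, for
$\log n\ll d\ll\sqrt{n\log n}$, and for some $k$ the error tends to
$1/2$.  The same argument proves the stated bound for constant $k$
whenever the estimator is defined.
\end{abstract}

\section{Introduction}
Maps of the internet are often assembled from the routes that packets
take out of a few monitor nodes.  A single monitor sees roughly a
shortest-path tree, so it misses most edges of a well-connected graph.

The missing edges distort the degree distribution.  Early measurements
reported a power law \cite{FFF}, but a tree sampled from a graph with
nearly equal degrees can show a power law too \cite{LBCX,CM,ACKM}.

Flaxman and Vera \cite{FV} suggested a remedy.  If one monitor sees $A$
edges at a node, another sees $B$, and $C\geq3$ edges are seen by both,
then estimate the degree by $AB/C$.  Let $\cdf{k}$ be the fraction of
these estimates that are at most $k$.  Theorem~1 of \cite{FV} asserts
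that in $G_{n,p}$ with $d=np\gg\log n$, for any $k$, with high
probability,
\begin{equation}\label{eq:claim}
\cdf{k}=\frac{\#\{u:\deg(u)\leq k\}}{n}\pm O(1/d).
\end{equation}

\subsection{Our contribution}
This paper does not prove \eqref{eq:claim} at full strength, because at
full strength it is false.  We prove three results in its place.
\begin{enumerate}
\item For $\log n\ll d\ll\sqrt{n\log n}$ we find the limit of $\cdf{k}$
  (Theorem~\ref{thm:limit}).  At $k=d\pm d^{(1+\theta)/2}$, where
  $0\leq\theta\leq1$, it is $(1\pm\theta^2)/2$.  The true distribution
  has width $\sqrt d$, so \eqref{eq:claim} fails even with $o(1)$ in
  place of $O(1/d)$.
\item If ``any $k$'' is read as ``any constant $k$'', then
  \eqref{eq:claim} holds for all $d\gg\log n$, provided its left side
  is defined (Theorem~\ref{thm:fixed}).  The proviso is needed: for
  $d\gg\sqrt n\log n$ the left side is $0/0$ with high probability.
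  This reading is weak, since the true fraction is then zero.
\item For $p=1/2$, \eqref{eq:claim} fails however the two trees are
  chosen (Theorem~\ref{thm:any}).  So no other way of breaking ties
  between shortest paths can save the statement.
\end{enumerate}
Part of the message of \cite{FV} survives.  In the range of
Theorem~\ref{thm:limit}, almost every estimate is within a factor
$1+o(1)$ of the true degree, and the spurious power law disappears.

\subsection{Related work}
Lakhina, Byers, Crovella, and Xie \cite{LBCX} found the bias of
traceroute by simulation.  Clauset and Moore \cite{CM} explained it for
one search tree in $G_{n,p}$, and Achlioptas, Clauset, Kempe, and Moore
\cite{ACKM} treated prescribed degree distributions.  Bhamidi, Goodman,
van der Hofstad, and Komj\'athy \cite{BGHK} analyzed one tree under
random edge weights.  Koehler and Shin \cite{KS} computed the overlap
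of shortest-path trees with a common source in two correlated graphs.
The only argument for \eqref{eq:claim} that we know is the sketch in
\cite{FV}, which leaves its last step open, and we know of no earlier
correction.

Our proof borrows three ideas.  That the $r$th vertex of a search keeps
about a fraction $e^{-pr}$ of its edges is the calculation of
\cite{CM}.  Conditioning on the early part of both searches, to obtain
independent captures, is the plan of \cite{FV}.  That a
capture-recapture estimate has relative error about $C^{-1/2}$ is
classical; see Seber \cite{Seber}.  What we add is the joint
distribution of the two capture probabilities over the vertices.

\subsection{Outline of what follows}
Section~\ref{sec:technique} fixes the model and the estimator.
Section~\ref{sec:analysis} proves the limit law and the bound for
constant $k$.  Section~\ref{sec:any}, which can be read independently
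of Section~\ref{sec:analysis}, treats arbitrary trees.
Section~\ref{sec:end} lists what remains open.

\section{Estimation Technique}
\label{sec:technique}
Let $G\sim G_{n,p}$ have vertex set $V$, and put $d=np$ and $q=1-p$.
The monitors $s,t$ are independent uniform vertices, and every vertex
is a target.  As in \cite{CM}, whose setting \cite{FV} adopts, routes
come from first-in-first-out breadth-first search with random ties.

In detail, give each vertex $r$ an independent uniformly random
ordering $\prec_r$ of $V$.  The search from $s$ builds a list
$x_1=s,x_2,\ldots$\,.  Step $i$ tests the pair $x_iv$ for each unlisted
$v$, in the order $\prec_s$, and if the pair is an edge it appends $v$
as a child of $x_i$.  This defines a tree $G_s$, in which the parent of
$v\neq s$ is its earliest neighbor in the list.  The search from $t$
gives a list $y_1=t,y_2,\ldots$ and a tree $G_t$.  Write
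$X_a=\{x_i:i\leq a\}$ and $Y_a=\{y_j:j\leq a\}$.

For a vertex $u$, let $A$ and $B$ be its degrees in $G_s$ and $G_t$,
and let $C$ be the number of edges at $u$ that lie in both trees.  The
estimators of \cite{FV} are
\[
\dhat(u)=\begin{cases}AB/C,&\text{if }C\geq3,\\
\infty,&\text{otherwise,}\end{cases}
\qquad\qquad
\cdf{k}=\frac{\#\{u:\dhat(u)\leq k\}}{\#\{u:\dhat(u)<\infty\}}.
\]
Note that $\dhat(u)\geq\max(A,B)$.  Call $v$ a \emph{common child} of
$u$ if it is a child of $u$ in both trees, and let $C_0$ be the number
of common children.  Since $u$ has at most two parents,
$C_0\leq C\leq C_0+2$.  In particular, a vertex with a finite estimate
has a common child.

Logarithms are natural, and ``whp'' means with probability tending to
$1$.  We write $o_P(x)$ for a random variable whose ratio to $x$ tends
to $0$ in probability.

\emph{Discussion:} For $d\leq n^{3/5}$ our proofs work for any fixed
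orderings $\prec_r$, apart from the last assertion of
Theorem~\ref{thm:fixed}.  So they also cover the lexicographic rule
mentioned in \cite{CM}, where all monitors use the same ordering.

\section{Theoretical analysis}
\label{sec:analysis}
Let $\phi:\mathbb{R}\to[-1,1]$ be the nondecreasing function determined
by
\[
\phi\bigl(d\pm d^{(1+\theta)/2}\bigr)=\pm\theta
\qquad(0\leq\theta\leq1).
\]
Thus $\phi(k)$ is $-1$ for $k\leq0$, is $0$ for $|k-d|\leq\sqrt d$, and
is $1$ for $k\geq2d$.

\begin{theorem}\label{thm:limit}
Let $\log n\ll d\ll\sqrt{n\log n}$.  Then whp the number of vertices
with a finite estimate is $(\frac12+o(1))\,n(\log d)^2/d^2$, and
\[
\sup_k\left|\,\cdf{k}-\frac{1+\phi(k)|\phi(k)|}{2}\right|=o(1).
\]
\end{theorem}

To compare this with \eqref{eq:claim}, take
$k=\lceil d+\sqrt d\log d\rceil$.  Then $\phi(k)\to0$, so whp
$\cdf{k}=\frac12+o(1)$.  By the inequalities of Chebyshev and Markov,
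whp all but $o(n)$ degrees are within $\sqrt d\log d$ of $d$, so the
true fraction is $1-o(1)$.  Hence \emph{\eqref{eq:claim} is false for
every $d$ in this range}.  On the other hand, if
$|k-d|\geq d^{1-o(1)}$, then $|\phi(k)|\to1$ and the two fractions
agree up to $o(1)$.  Taking $k=d\pm d/\log d$ shows that almost all
finite estimates are $(1+o(1))d$, as are, whp, all true degrees.

\begin{theorem}\label{thm:fixed}
Let $d\gg\log n$ and let $k$ be constant.  Then whp no vertex has
degree at most $k$, and
\[
\#\{u:\dhat(u)\leq k\}\leq\frac1d\,\#\{u:\dhat(u)<\infty\}.
\]
If $d\gg\sqrt n\log n$, then whp no vertex has a finite estimate.
\end{theorem}

We first show that the positions of a vertex in the two lists are
nearly independent.  Given these positions, $A$, $B$, and $C$ are
essentially binomial, and both theorems follow.

\subsection{Positions in the two lists}
Assume that $\log n\ll d\leq n^{3/5}$, fix the orderings, and put
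\[
L=\log d,\qquad h=\lceil4Ln/d^2\rceil,\qquad M=L^2n/d^2,\qquad
P=X_h\cup Y_h.
\]
Then $ph=dh/n\to0$.  By passing to subsequences we may assume that
either $h\to\infty$ or $h$ is bounded.  The first case is exactly the
range of Theorem~\ref{thm:limit}, and in it
\[
pdh=(4+o(1))L,\qquad np^2h^2=(16+o(1))M,\qquad h=o(M).
\]

Let $\epsilon=(ph+(\log n)/d)^{1/3}=o(1)$.  Let $\scG$ be the event
that all degrees are at most $2d$ and that each of the first $h$ steps
of each search appends $(1\pm\epsilon)d$ vertices.  While a list has at
most $1+2dh$ entries, the next step appends $\Bin(n(1-O(ph)),p)$
vertices.  Since $\epsilon\gg ph$ and $\epsilon^2d\gg\log n$, the
Chernoff bound and a union bound show that $\scG$ holds whp.

\begin{lemma}\label{lem:overlap}
Let $J(a)=\E\bigl[\,|X_a\cap Y_a|\,\mathbf{1}_{\scG}\bigr]$.  For large
$n$ and all integers $1\leq a\leq h$,
\[
J(a)\leq20(a^2+da^{3/2})/n.
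\]
\end{lemma}

\emph{Proof:} Suppose $a\leq d/2$.  On $\scG$, every vertex of $Y_a$ is
equal or adjacent to $t$.  As $t$ is uniform and independent of
$(G,s)$, we get $J(a)\leq a(2d+1)/n$.

For $a>d/2$ we use induction.  Put $b=\lceil2a/d\rceil\leq4a/d$.  On
$\scG$, the first $b$ steps of the searches list all of $X_a$ and
$Y_a$.  So each $u\in X_a\cap Y_a$ is of one of three kinds.
\begin{itemize}
\item It is a monitor.  These contribute at most
  $\Pr[s\in Y_a]+\Pr[t\in X_a]\leq2a/n$.
\item It has the same parent in both trees.  That parent lies in
  $X_b\cap Y_b$, so these contribute at most $2dJ(b)$.
\item It has parents $x_i\neq y_j$ with $i,j\leq b$.  Deleting $u$ does
  not change the part of a list before $u$, so $x_i$ and $y_j$ have the
  same positions in the lists of $G-u$.  Those lists are independent of
  the pairs at $u$.  So these contribute at most
  $nb^2p^2\leq16a^2/n$.
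\end{itemize}
Therefore
\[
nJ(a)\leq18a^2+40d(b^2+db^{3/2})
\leq(18+640/d)a^2+320\sqrt d\,a^{3/2},
\]
which is at most $20(a^2+da^{3/2})$ once $d\geq320$.
\proofend

Let $U$ be the set of vertices outside $P$ that have a neighbor in
$X_h$ and a neighbor in $Y_h$.  Write $x_{i(u)}$ and $y_{j(u)}$ for the
parents of $u\in U$.

\begin{lemma}\label{lem:uniform}
If $h\to\infty$, then whp, uniformly for $a,b\in[0,1]$,
\[
\#\{u\in U:i(u)\leq ah,\ j(u)\leq bh\}=(16ab+o(1))M.
\]
If $h$ is bounded, then whp $|U|\leq n^{1/4}$.
\end{lemma}

\emph{Proof:} Stop each search the moment its list has $h$ entries, and
condition on the monitors and the tests made so far.  This determines
$P$ and $I=|X_h\cap Y_h|$.  The untested pairs remain independent, and
every test involving a vertex outside $P$ was negative.  A vertex
$u\notin P$ is counted exactly when it has neighbors in both $X_{ah}$
and $Y_{bh}$.  These events are independent for different $u$, and each
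has probability at most $abh^2p^2+pI$.

If $h$ is bounded, then $I=0$ whp by Lemma~\ref{lem:overlap}.  The
conditional mean of $|U|$ is then $O(np^2)=O(n^{1/5})$, and Markov's
inequality applies.

Now let $h\to\infty$.  By monotonicity it suffices to treat fixed
$a,b>0$.  Lemma~\ref{lem:overlap} gives
$J(h)/(ph^2)\leq20(1/d+h^{-1/2})\to0$, so whp $I=o(ph^2)$, and in
particular $I=o(h)$.  Also, whp each search has begun at most
$\lceil2h/d\rceil=o(h)$ steps.  Given these two facts, each $u\notin P$
has $(a-o(1))h$ untested pairs to $X_{ah}\setminus Y_h$ and
$(b-o(1))h$ to $Y_{bh}\setminus X_h$.  As $ph\to0$, it is counted with
probability $(ab+o(1))h^2p^2$.  The count is thus a sum of independent
indicators with mean $(16ab+o(1))M\to\infty$, and Chebyshev's
inequality finishes the proof.
\proofend

\subsection{Capture probabilities}
Continue the exposure by revealing all pairs that meet $P$, and call
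the resulting information $\scF$.  The pairs inside $V\setminus P$ are
still independent.  Moreover, $\scF$ determines the first $h$ steps of
both searches.  Whp each of these steps appends $(1\pm\epsilon)d$
vertices and the conclusion of Lemma~\ref{lem:uniform} holds.  Fix such
an outcome of $\scF$.  Probabilities are now conditional on it.

Let $X$ and $Y$ be the sets listed after $h$ steps, and let
$W=V\setminus(X\cup Y)$.  Then
\[
U=(X\cap Y)\setminus P,\qquad |X|,|Y|=(1+o(1))dh,\qquad
|W|=n(1-O(ph)),
\]
and there are no edges between $W$ and $P$.  For $u\in U$, let $S$ and
$T$ be the sets of vertices outside $P$ that precede $u$ in the lists
of $s$ and $t$, respectively.  Define the capture probabilities of $u$,
and their exponents, by
\[
\alpha=q^{|S|}=d^{-\xi},\qquad\beta=q^{|T|}=d^{-\eta}.
\]

\begin{lemma}\label{lem:capture}
The following hold, with error terms uniform in $u\in U$.
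\begin{enumerate}
\item[(a)] The number of children of $u$ in $G_s$ that lie outside $P$
  is $\Bin(n_u,p\alpha)$ for some $|W|\leq n_u\leq n$.  The same holds
  for $G_t$ with $\beta$.
\item[(b)] The common children of $u$ lie in $W$, and $C_0$ is binomial
  with $|W|$ trials and mean $\mu=d\alpha\beta\,(1+O(ph+p|U|))$.
  Jointly, the variables $C_0$ for $u\in U$ are cell counts of a
  multinomial distribution.
\item[(c)] The expected number of vertices outside $U\cup P$ with a
  finite estimate is at most $nd^{-4+o(1)}$.
\item[(d)] If $h\to\infty$, then for each fixed polygon $R$, the number
  of $u\in U$ with $(\xi,\eta)\in R$ is
  $\bigl(\operatorname{area}(R\cap[0,4]^2)+o(1)\bigr)M$.
\end{enumerate}
\end{lemma}

\emph{Proof:} (a) Since $u\notin X_h$, its children in $G_s$ lie
outside $X$.  Among the vertices $v\notin X\cup P$, discard those with
a neighbor in $P$ that precedes $u$ in the list of $s$.  They are known
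from $\scF$, they are not children of $u$, and none is in $W$.  Each
remaining $v$ is a child of $u$ exactly when it is adjacent to $u$ and
to no vertex of $S$.  These events are independent and have probability
$p\alpha$.

(b) A common child lies outside both $X$ and $Y$.  A vertex of $W$ is a
common child of $u$ with probability
$pq^{|S\cup T|}=p\alpha\beta q^{-|S\cap T|}$.  Here
$S\cap T\subseteq U$, and $p|U|\to0$ in both cases of
Lemma~\ref{lem:uniform}.  The vertices of $W$ have independent,
identically distributed neighborhoods in $X\cup Y$, and each is a
common child of at most one $u$.

(c) Such a vertex $u$ is outside $X$ or outside $Y$, say outside $X$.
It has a common child $v$.  Then $v\notin P$, since otherwise
$u\in P$.  Also $v\notin X$, and $v$ has no neighbor in $X$.  A given
$v\notin X\cup P$ has no neighbor in $X$ with probability at most
$q^{|X|-2h}\leq d^{-4+o(1)}$, because $pdh\geq4L$.  Finally, $v$
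determines $u$.

(d) We have $|S|=(1+o(1))\,d\,i(u)+O(d+h)$ and $p(d+h)=o(L)$.  Hence
$\xi=4i(u)/h+o(1)$, and likewise $\eta=4j(u)/h+o(1)$.  Now apply
Lemma~\ref{lem:uniform}.
\proofend

\subsection{The limit law}
\emph{Proof of Theorem~\ref{thm:limit}:} Here $h\to\infty$ and
$ph+p|U|=O(L^2/d)$.  Fix a small $\delta>0$.  Call $u\in U$
\emph{regular} if $\xi,\eta\geq\delta$, $\xi+\eta\leq1-\delta$, and $u$
has no child in $P$ in either tree.  This property is determined by
$\scF$.

Whp only $O(\delta M)$ other vertices have a finite estimate.  Indeed,
the vertices of $P$ and their parents number at most $6h=o(M)$.
Lemma~\ref{lem:capture}(c) bounds the expected number outside $U\cup P$
by $o(M)$.  By (d), there are $O(\delta M)$ vertices of $U$ with
$\min(\xi,\eta)<\delta$ or $|\xi+\eta-1|<\delta$.  By (b), each of the
$O(M)$ vertices of $U$ with $\xi+\eta\geq1+\delta$ has a common child
with probability $O(d^{-\delta})$.

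Now let $u$ be regular.  The estimates that follow are uniform in $u$.
We have $d^\delta/2\leq\mu\leq d$, so $Z=(C_0-\mu)/\sqrt\mu$ is
asymptotically standard normal, and $C\geq3$ whp.  Both $d\alpha$ and
$d\beta$ are at least $d^\delta\mu/2$, and $L^2/d=o(\mu^{-1/2})$.  So
(a), (b), and Chebyshev's inequality give
\[
\frac{A}{d\alpha}=1+o_P(\mu^{-1/2}),\qquad
\frac{B}{d\beta}=1+o_P(\mu^{-1/2}),\qquad
\frac{C}{d\alpha\beta}=1+\frac{Z+o_P(1)}{\sqrt\mu}.
\]
Since $d/\sqrt\mu=(1+o(1))\,d^{(1+\xi+\eta)/2}$, it follows that
\begin{equation}\label{eq:error}
\dhat(u)=d-(Z+o_P(1))\,d^{(1+\xi+\eta)/2}.
\end{equation}
Put $\sigma=1$ if $C_0\leq\mu$ and $\sigma=-1$ otherwise.  As $|Z|$ is
bounded away from $0$ and $\infty$ in probability, \eqref{eq:error}
gives $\phi(\dhat(u))=\sigma(\xi+\eta)+o_P(1)$.  By Markov's
inequality, whp all but $o(M)$ regular vertices have a finite estimate
with
\begin{equation}\label{eq:phi}
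\bigl|\phi(\dhat(u))-\sigma(\xi+\eta)\bigr|\leq\delta.
\end{equation}

It remains to count signs.  Each sign has probability $\frac12+o(1)$.
Two cell counts $K,K'$ of a multinomial distribution satisfy
$\Pr[K\leq c,\,K'\leq c']\leq\Pr[K\leq c]\Pr[K'\leq c']$
(see \cite{JP}; given $K$, the count $K'$ is binomial and
stochastically decreasing in $K$).  So by (b) the signs of distinct
vertices have nonpositive covariance.  For fixed $\theta\in[0,1]$, part
(d) gives $(\theta^2/2+O(\delta))M$ regular vertices with
$\xi+\eta\leq\theta$.  By Chebyshev's inequality, whp half of them, up
to $o(M)$, have each sign.

Combine this with \eqref{eq:phi} and let $\delta\to0$.  For each fixed
$z\in[-1,1]$ we obtain
\[
\#\{u:\dhat(u)<\infty,\ \phi(\dhat(u))\leq z\}
=\left(\frac{1+z|z|}{4}+o_P(1)\right)M.
\]
The case $z=1$ gives the number of finite estimates.  The left side is
monotone in $z$ and the limit is continuous and vanishes at $z=-1$.  So
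the convergence is uniform in $z$, and it also holds with ``$<z$'' in
place of ``$\leq z$''.  Since $\phi$ is nondecreasing,
$\#\{u:\dhat(u)\leq k\}$ lies between these two counts at $z=\phi(k)$.
\proofend

\emph{Discussion:} The sketch in \cite{FV} leaves it to be shown that
the capture probabilities are bounded below by a constant, with
probability $1-O(1/d)$.  In fact, over the vertices with a finite
estimate, $(\xi,\eta)$ is asymptotically uniform on the triangle
$\xi,\eta\geq0$, $\xi+\eta\leq1$.  So for almost all of them both
capture probabilities tend to zero, and the noise in \eqref{eq:error}
is much larger than the spread $\sqrt d$ of the true degrees.

\subsection{Constant thresholds}
\emph{Proof of Theorem~\ref{thm:fixed}:} By the Chernoff bound, whp all
degrees are at least $d/2>k$.  By passing to subsequences, it suffices
to treat $d\leq n^{3/5}$ and $d\gg\sqrt n\log n$.

First let $d\leq n^{3/5}$, and condition on $\scF$ as above.  A vertex
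of $P$ has $\dhat(u)\geq\max(A,B)\geq d/2>k$.  For $u\in U$ put
$\lambda=d\max(\alpha,\beta)$, say $\lambda=d\alpha$.  If
$\dhat(u)\leq k$, then some $v\in W$ is a common child of $u$, and the
number $K$ of children of $u$ in $G_s$ that lie in $W\setminus\{v\}$ is
at most $k$.  For given $v$ these two events are independent.  As
$K\sim\Bin(|W|-1,p\alpha)$, we have
$\Pr[K\leq k]\leq e^k\E[e^{-K}]\leq e^{k-\lambda/2}$.  Summing over
$v$,
\begin{equation}\label{eq:small}
\Pr[\dhat(u)\leq k]\leq\mu e^{k-\lambda/2}
\leq\frac{2e^k}{d}\,\lambda^2e^{-\lambda/2}.
\end{equation}
The function $\lambda^2e^{-\lambda/2}$ is bounded, and it tends to zero
as $\lambda\to0$ or $\lambda\to\infty$.

If $h\to\infty$, then by Lemma~\ref{lem:capture}(d) all but $o(M)$
vertices of $U$ have $|\log\lambda|=L\,|1-\min(\xi,\eta)|\geq\sqrt L$.
So by \eqref{eq:small} and Lemma~\ref{lem:capture}(c), the expected
number of estimates at most $k$ is $o(M/d)$.  Whp there are at most
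$M/(3d)$ of them, while Theorem~\ref{thm:limit} gives at least $M/3$
finite estimates.  If $h$ is bounded, then $d\geq\sqrt n$ for large
$n$.  The same expectation is now at most
$O(n^{1/4}/d)+nd^{-4+o(1)}=o(1)$, so whp no estimate is at most $k$.

Finally let $d\gg\sqrt n\log n$, with no conditioning, and put
$m=\lceil2(\log n)/p\rceil=o(\sqrt n)$.  The probability that a search
completes $m$ steps and leaves some vertex unlisted is at most
$nq^m\leq1/n$.  So whp every vertex with a common child lies in
$X_m\cap Y_m$.  Given $s\neq t$ and a graph of minimum degree at least
$d/2$, the sets $X_m\setminus\{s\}$ and $Y_m\setminus\{t\}$ are
independent uniform $(m-1)$-subsets of the neighborhoods of $s$ and
$t$.  Distinct monitors have at most $np^2$ common neighbors in
expectation, and $\Pr[s\in Y_m]+\Pr[t\in X_m]\leq2m/n$.  Hence
\[
\Pr[X_m\cap Y_m\neq\emptyset]\leq o(1)+\frac{2m}{n}
+np^2\left(\frac{2m}{d}\right)^2=o(1),
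\]
and whp both counts in the theorem are zero.
\proofend

\section{Arbitrary routing}
\label{sec:any}
Ties between shortest paths can be broken in other ways.  For example,
the experiments in \cite{FV} perturb the edge lengths.  The following
argument shows that \eqref{eq:claim} fails under every rule for which
the routes from a monitor form a tree.  Two trees have too few edges to
give many large estimates, so $\cdf{k}$ moves in steps that are too
coarse.

\begin{theorem}\label{thm:any}
Let $p=1/2$, so that $1/d=2/n$.  There are integers $k_1(n)$ and
$k_2(n)$ such that the following holds for any trees $G_s,G_t$ in $G$,
however they depend on $G$.  With probability at least $1/20-o(1)$,
either no estimate is finite, or
\[
\max_{k\in\{k_1,k_2\}}
\left|\,\cdf{k}-\frac{\#\{u:\deg(u)\leq k\}}{n}\right|
\geq\tfrac12n^{-3/4}.
\]
\end{theorem}

\emph{Proof:} Let $\pi(k)=\Pr[\Bin(n-1,\frac12)\leq k]$.  Put
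$k_1=\lceil n/4\rceil$, and let $k_2$ be the least integer with
$\pi(k_2)\geq n^{-3/4}$.  Since $\pi(k_1)$ is exponentially small,
$k_2>k_1$, and whp no degree is at most $k_1$.  The ratio of the
binomial probabilities at $k_2$ and $k_2-1$ is $(n-k_2)/k_2\leq3$.
Hence $\pi(k_2)\leq4\pi(k_2-1)<4n^{-3/4}$.

Let $Q$ count the vertices of degree at most $k_2$, so that
$n^{1/4}\leq\E Q\leq4n^{1/4}$.  If we ignore the pair joining two given
vertices, their degrees are independent, and each is at most $k_2$ with
probability at most $2\pi(k_2)$.  Thus
$\E Q^2\leq\E Q+4(\E Q)^2\leq5(\E Q)^2$.  The Paley--Zygmund inequality
gives $\Pr[Q\geq\frac12\E Q]\geq(\E Q)^2/(4\E Q^2)\geq1/20$.  With
Markov's inequality, this shows that with probability at least
$1/20-o(1)$ no degree is at most $k_1$ and
\[
\tfrac12n^{-3/4}\leq Q/n\leq n^{-2/3}.
\]

Suppose that this happens, that there are $D\geq1$ finite estimates,
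and that the error at $k_1$ is less than $1/2$.  Then at least $D/2$
vertices have a finite estimate above $n/4$.  Each of them has
$AB>3n/4$, and so $A+B>\sqrt n$.  The sum of $A+B$ over all vertices is
less than $4n$, so $D\leq8\sqrt n$.  Therefore $\cdf{k_2}$ is either
$0$ or at least $1/(8\sqrt n)$.  In both cases it differs from $Q/n$ by
at least $\frac12n^{-3/4}$ when $n$ is large.
\proofend

\section{Conclusion}
\label{sec:end}
For $\log n\ll d\ll\sqrt{n\log n}$, the capture-recapture estimator
finds the location of the degree distribution of $G_{n,p}$ but
overstates its width.  The bound \eqref{eq:claim} holds for constant
$k$, and it fails by a constant for suitable $k$ near $d$.  Our limit
requires $\log d$ to be large, so it does not conflict with the
improvements that \cite{FV} measured at $d=15$ and $d=20$.

We have not found the limit law for perturbed edge lengths, or for $d$
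between $\sqrt{n\log n}$ and $\sqrt n\log n$.  The proof also suggests
a repair, which we have not analyzed: keep only the vertices at which
$C/A$ and $C/B$ are both close to $1$.

\end{document}
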